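\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\title{The VCG-Nearest Rule Is Universal: Simulating Core-Selecting Payment Rules with Auxiliary Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VCG-nearest (VN) rule is the standard core-selecting payment rule for combinatorial auctions. It is well behaved on simple conflict graphs, but it has been unclear what it guarantees in general. We show that it can simulate the other core-selecting rules. Given an auction with known bundles and a core-selecting rule, we add goods and single-minded bidders so that the original bidders keep their allocation and VN charges them according to the given rule. The simulation is exact on any finite set of bid profiles. For continuous rules and bounded bids it is uniformly approximate, and no other rules can be approximated in this way.

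The added bidders can also be made strategic, with independent private values. In every Bayes--Nash equilibrium in which they do not over-bid, the original bidders then play an approximate equilibrium of the simulated auction. As consequences, we obtain a single-minded VN auction with independent private values in which every Bayes--Nash equilibrium involves over-bidding, and we disprove the conjecture of Abhishek and Hajek that a winner's payment grows no faster than her bid. The auctions we construct are large.
\end{abstract}

\section{Introduction}

In a combinatorial auction (CA), bidders bid on bundles of goods, and the auctioneer accepts compatible bids of largest total value. The main design choice is what the winners should pay. Vickrey--Clarke--Groves (VCG) payments make truthful bidding optimal, but they can be so low that a group of losers would gladly offer the seller more. Core-selecting payment rules exclude such offers~\cite{DR,DM}. The rule used in combinatorial clock auctions for spectrum is the VCG-nearest (VN) rule~\cite{DC,AB17}. Among the core payments of least revenue, it picks those closest to the VCG payments. The hope is that payments close to VCG give incentives close to those of VCG.

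\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
Bidders & Bundles & Bid & VCG payment & VN payment\\
\hline
Bidder 1 & $\{A\}$ & $10\to17$ & $0\to0$ & $2\to10$\\
8 winners & $\{B_k\}$, $k\le 8$ & 100 & $7\to0$ & $20\to18$\\
4 winners & $\{C_k\}$, $k\le4$ & 100 & $0\to0$ & $24\to26$\\
\hline
2 losers & $\{A,B_1,\dots,B_4,D\}$, $\{A,B_5,\dots,B_8,D\}$ & 82 & 0 & 0\\
8 losers & $\{B_k,C_k,D\}$, $\{B_{k+4},C_k,D\}$, $k\le4$ & 44 & 0 & 0\\
8 losers & $\{A,B_k,D\}$, $k\le 8$ & 17 & 0 & 0\\
\hline
\end{tabular}
\caption{Bidder 1 raises her bid by 7, and her VN payment rises by 8. The payments are verified in Appendix~\ref{app}.}
\label{tbl}
\end{table}

Table~\ref{tbl} shows one way in which this hope fails. When bidder 1 raises her bid, neither the allocation nor her own VCG payment changes. However, the VCG payments of eight other winners fall, and the core constraints pass this change on to her. Her payment rises faster than it would in a first-price auction. Bosshard, Wang and Seuken~\cite{BWS} found that the same channel can also lower a payment, so VN is not \emph{non-decreasing}.

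Positive results are known when the conflicts between bidders are simple. Fritsch, Lee, Meier, Wang and Wattenhofer~\cite{FLMWW} give conditions on the conflict graph under which VN is non-decreasing. They ask how complicated an auction can be before over-bidding pays, and whether over-bidding occurs in equilibrium. One might expect some weaker regularity to survive on all conflict graphs. What does VN guarantee to a group of bidders about the way their payments respond to their bids?

Our first result is that it guarantees core payments and continuity, and essentially nothing else (Theorem~\ref{thm:main} and Corollary~\ref{cor:char}). Take any CA with known bundles, single-minded or not, and any core-selecting rule $q$. We add goods and single-minded auxiliary bidders with fixed bids, so that the original bidders keep their allocation and their VN payments are given by $q$. On a finite set of bid profiles this holds exactly, for every $q$. If $q$ is continuous, it holds up to any $\varepsilon>0$ for all bids in a bounded range. Thus, with bids from a finite set, a group of bidders in a VN auction can face exactly the first-price, the proxy or the proportional rule.

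Our second result removes the assumption that the auxiliary bids are fixed (Theorem~\ref{thm:bne}). We give the auxiliary bidders independent private values and let them bid strategically. In every Bayes--Nash equilibrium in which they do not over-bid, the original bidders play an $\varepsilon$-equilibrium of the auction with rule $q$. Such equilibria exist if the original game is finite.

Finally, we draw two consequences for single-minded CAs. At finitely many bids, a winner's payments can be any numbers between zero and the respective bid (Corollary~\ref{cor:curve}). Moreover, there is a VN auction with independent private values in which every Bayes--Nash equilibrium involves over-bidding (Theorem~\ref{thm:over}). It can be chosen so that, if the auxiliary bidders do not over-bid, one of the others bids an arbitrarily large multiple of her value with positive probability.

\section{Related Work}

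Minimum-revenue core payments minimize the sum of the bidders' possible gains from deviating~\cite{DR,DM}. Day and Cramton~\cite{DC} proposed to select among them by distance to VCG. Our results are consistent with this optimality property, because it concerns a sum over all bidders, including the auxiliary ones.

Bosshard et al.~\cite{BWS} introduced non-decreasing rules and showed that VN is not one, even for single-minded bidders. Fritsch et al.~\cite{FLMWW} proved that VN is non-decreasing under a single effective core constraint or with at most three winners. They also proved that non-decreasing core-selecting rules give single-minded bidders no reason to over-bid. Markakis and Tsikiridis~\cite{MT} found minimum-revenue rules that are non-decreasing for single-minded bidders. Hence the behavior we describe is not forced by revenue minimization. It comes from the use of VCG as the reference point.

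Abhishek and Hajek~\cite{AH} studied how fast a winner's payment can grow with her bid. For star networks, they bounded the rate by one, both for VN and for the projection of VCG onto the whole core. They conjectured that the bound always holds for the latter rule. We know of no earlier counterexample. Table~\ref{tbl} is one for both rules.

Beck and Ott~\cite{BO} showed that minimum-revenue auctions have full-information equilibria with over-bids. They also gave a Bayesian example with unavoidable over-bidding, for a rule that favors one bidder. Bosshard and Seuken~\cite{BS} proved that under VN, bidders may have to bid on bundles containing goods they do not want in every Bayes--Nash equilibrium. That manipulation needs additional bundles. In our over-bidding result, each bidder can bid on one known bundle only.

Compared to these works, which exhibit particular manipulations or exclude them in particular auctions, we describe the whole range of payment behavior under VN. The result is similar in spirit to the characterization of excess demand functions~\cite{Debreu}. Our proofs borrow the realization of conflict graphs by bundles from~\cite{FLMWW}, the description of the core by truncated bids from~\cite{DR}, and the density argument used for neural networks in~\cite{Cybenko}.

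\section{Formal Model}

For a vector $p$ and a set $S$ of indices, we write $p[S]=\sum_{i\in S}p_i$.

\subsection{Combinatorial Auctions}

An auction has a set $N$ of $n\ge1$ bidders. Bidder $i$ has a finite nonempty set $O_i$ of \emph{offers}, each for a known bundle, and can win at most one of them. Let $O$ be the set of all offers and $i(o)$ the owner of offer $o$. A bid profile is a vector $b\in\mathbb R_{\ge0}^O$. A bidder with one offer is \emph{single-minded}, and we identify her with that offer. In a single-minded CA (SMCA), all bidders are of this kind.

The \emph{conflict graph} has vertex set $O$. Two offers are adjacent if their bundles intersect or if they have the same owner.

\subsection{Winner Determination}

An allocation is an independent set of the conflict graph. For $U\subseteq O$ and $w\in\mathbb R^O$, let $W_U(w)$ be the maximum of $w[I]$ over independent sets $I\subseteq U$, including the empty set. Let $W=W_O$. The auctioneer chooses an \emph{efficient} allocation $x=X(b)$, that is, one with $b[x]=W(b)$. Ties are broken by a fixed measurable rule. For $L\subseteq N$, we write $W(b_L)$ for the best welfare that uses only offers of bidders in $L$.

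\subsection{Payment Functions}

Given payments $p\in\mathbb R^N$, the \emph{surplus} of bidder $i$ is $u_i=b[x\cap O_i]-p_i$. The VCG payments $p^V$ are those with surplus $W(b)-W(b_{N\setminus\{i\}})$. They are nonnegative, and they are zero for losers.

\begin{definition}[Core]
The payments $p$ are in the \emph{core} if $u\ge0$ and
\[
u[N\setminus L]\le W(b)-W(b_L)\qquad\text{for all }L\subseteq N.
\]
The \emph{minimum-revenue core} consists of the core points that minimize $p[N]$. A payment rule is \emph{core-selecting} if it always picks a core point.
\end{definition}

This is the usual definition, written in terms of surplus. Taking $L=N\setminus\{i\}$ shows that $p\ge p^V$ in the core. In particular, core payments are nonnegative and losers pay nothing.

\begin{definition}[VCG-nearest Payment]
The \emph{VN rule} picks the point of the minimum-revenue core closest to $p^V$ in Euclidean distance. The \emph{core projection rule} picks the point of the whole core closest to $p^V$.
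\end{definition}

The \emph{truncated bids} belonging to $p$ are $w_o=b_o-u_{i(o)}$. For a winning offer $o$ we have $w_o=p_{i(o)}$.

\begin{lemma}\label{lem:core}
The payments $p$ are in the core if and only if $u\ge0$ and $w[I]\le p[N]$ for every independent set $I$. In that case $W(w)=p[N]$.
\end{lemma}

\begin{proof}
Since $p[N]=W(b)-u[N]$, the constraint for $L$ says $W(b_L)-u[L]\le p[N]$. If $u\ge0$, the maximum of the left side over all $L$ is $W(w)$. In the core, losers pay nothing, so $w[x]=p[N]$.
\end{proof}

Payments jump when the allocation changes. We therefore call a payment rule \emph{continuous} if its surplus vector is a continuous function of the bids. The first-price rule is continuous, as its surplus is zero.

\begin{lemma}\label{lem:cont}
The VN rule and the core projection rule are continuous.
\end{lemma}

\begin{proof}
For a fixed matrix $H$, the nonempty polyhedra $\{u:Hu\le\beta\}$ depend Lipschitz-continuously on $\beta$ in Hausdorff distance~\cite{Hoffman}. In terms of surplus, the core is a polytope of this form that contains $0$, and $\beta$ is continuous in $b$. So the maximum of $u[N]$ over the core is continuous in $b$. Adding the inequality that $u[N]$ is at least this maximum shows that the minimum-revenue core also varies continuously. The VCG surplus is continuous, and the nearest point of a compact convex set depends continuously on the set and on the reference point.
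\end{proof}

\subsection{Extensions}

An \emph{extension} of an auction adds goods and single-minded \emph{auxiliary} bidders. New goods may also be added to the original bundles, but the conflict graph on $O$ must stay the same. Every graph that contains the original conflict graph as an induced subgraph arises in this way: create one good for each new edge and put it into the bundles of both endpoints. So we describe extensions by their graphs.

From now on, $N$, $O$, $W$ and $X$ refer to the original auction, and $t$ denotes the original bidders' bid profile. In an extension, ties are broken by a rule that depends only on $t$ and on the set of efficient allocations. It gives the original bidders $X(t)$ whenever some efficient allocation does.

\section{Universality of the VCG-nearest Payment Rule}

We only need extensions in which the auxiliary bidders either always win or always lose.

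\begin{definition}[Split Extension]
A \emph{split extension} has a set $A$ of \emph{anchors}, a set $Z$ of \emph{challengers} and a threshold $\theta>0$. Anchors are adjacent only to challengers, and the challengers form a clique. A challenger $z$ is given by a triple $(A_z,U_z,b_z)$. She is adjacent to the anchors in the nonempty set $A_z$ and to the original offers outside $U_z\subseteq O$, and she bids $b_z<\theta$. Each anchor $j$ bids some amount $a_j\ge\theta$.
\end{definition}

For payments $p$ in the original core at $t$, with truncated bids $w$, define
\[
\Delta_U(t,p)=p[N]-W_U(w).
\]
By Lemma~\ref{lem:core}, we have $0\le\Delta_U\le p[N]$, $\Delta_O=0$ and $\Delta_\emptyset=p[N]$.

\begin{lemma}\label{lem:split}
In a split extension, the allocation is $X(t)\cup A$, and the following hold.
\begin{enumerate}
\item[(a)] The VCG payments of the original bidders are unchanged. The VCG payment of anchor $j$ is the maximum of $0$ and the numbers $b_z+W_{U_z}(t)-W(t)$ for challengers $z$ with $A_z=\{j\}$.
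\item[(b)] A payment vector is in the core if and only if its restriction to $N$ is in the original core, challengers pay nothing, $0\le p_j\le a_j$ for all anchors, and
\[
p[A_z]+\Delta_{U_z}(t,p)\ge b_z\qquad\text{for all }z\in Z.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
An allocation contains at most one challenger $z$, and it improves if we replace $z$ by an anchor in $A_z$. So all anchors win, also if an original bidder is removed. This gives the allocation and the original bidders' VCG payments. If anchor $j$ is removed, only a challenger with $A_z=\{j\}$ can be useful. The best allocation containing her has welfare $a[A\setminus\{j\}]+b_z+W_{U_z}(t)$, which proves (a).

For (b), apply Lemma~\ref{lem:core}. The truncated bid of an anchor is $p_j$, and that of a challenger is $b_z$. Independent sets without a challenger give the original core and $p_j\ge0$. Those containing $z$ give $b_z+W_{U_z}(w)+p[A\setminus A_z]\le p[N]+p[A]$.
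\end{proof}

Once the anchors' bids are fixed, a split extension \emph{induces} a payment rule for the original auction, namely the VN payments of the original bidders. Our main result says that this rule can be chosen freely. The bound $1$ on the bids is only a choice of unit.

\begin{theorem}\label{thm:main}
Consider any auction and a core-selecting payment rule $q$ defined on a set $T\subseteq[0,1]^O$ of bid profiles.
\begin{enumerate}
\item[(a)] If $T$ is finite, there is a split extension in which every original bidder $i$ has VN payment exactly $q_i(t)$, for all $t\in T$.
\item[(b)] If $T=[0,1]^O$ and $q$ is continuous, then for every $\varepsilon>0$ there is a split extension in which every original bidder $i$ has a VN payment within $\varepsilon$ of $q_i(t)$, for all $t\in T$.
\end{enumerate}
In both cases, the conclusion holds for all anchor bids of at least $\theta$, and it also holds for the core projection rule. All challengers bid more than $n$.
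\end{theorem}

The idea is to use the anchors' VCG payments to read the original bids. A large block of anchors adds up these readings, and core constraints tie the sum to an original bidder's payment. We first show that such sums are expressive enough.

Let $\mathcal G$ be the set of functions on $[0,1]^O$ of the form
\begin{equation}\label{eq:g}
g(t)=\max\Big\{c_0,\ \max_{o\in O}(c_o+t_o)\Big\}
\end{equation}
with real constants $c_0$ and $c_o$. It contains the zero function. Let $\mathcal F$ be the set of linear combinations of members of $\mathcal G$ with rational coefficients.

\begin{lemma}\label{lem:dense}
Every real function on a finite set $T\subseteq[0,1]^O$ is the restriction of a member of $\mathcal F$. Every continuous function on $[0,1]^O$ is a uniform limit of members of $\mathcal F$.
\end{lemma}

\begin{proof}
For $c\in\mathbb R^O$ and $\eta>0$, the function
\[
\psi_{c,\eta}(t)=\max\{\eta,\max_o(t_o-c_o)\}-\max\{0,\max_o(t_o-c_o)\}
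\]
lies in $\mathcal F$ and takes values in $[0,\eta]$. It equals $\eta$ if $t\le c$ coordinatewise, and it vanishes if $t_o\ge c_o+\eta$ for some $o$.

On a finite set $T$, we thus have $\psi_{c,\eta}=\eta\,\mathbf 1_{\{t\le c\}}$ for all sufficiently small real $\eta>0$. Taking integer multiples, we obtain every real multiple of $\mathbf 1_{\{t\le c\}}$. The indicators with $c\in T$ form a basis of $\mathbb R^T$, since their matrix is triangular with unit diagonal in any order that extends the coordinatewise order. This proves the first claim.

For the second claim, let $\nu$ be a finite signed Borel measure on the cube that integrates every member of $\mathcal G$ to zero. Applying dominated convergence to $\psi_{c,\eta}/\eta$ gives $\nu(\{t\le c\})=0$ for all $c$. These sets determine the measure, so $\nu=0$. By the Hahn--Banach and Riesz theorems, the real span of $\mathcal G$ is dense in the continuous functions. Rounding coefficients shows the same for $\mathcal F$.
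\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Targets.}
Put $\rho=n+1$. Let $\Sigma$ consist of all independent sets $U\subseteq O$ and one further symbol $\star$. For $t\in T$, write $q=q(t)$ and define
\[
h_U(t)=\Delta_U(t,q),\qquad h_\star(t)=\rho-q[N].
\]
These values lie in $[0,\rho]$. If the rule $q$ is continuous, then so are all $h_\sigma$, because $q[N]$ and the truncated bids are continuous functions of $t$ and the surplus.

If bidder $i$ wins offer $o$ at $t$, let $\sigma(i)=X(t)\setminus\{o\}$. Different winners have different sets $\sigma(i)$. On winning offers, truncated bids equal payments and are nonnegative. So every point $p$ of the original core satisfies
\begin{equation}\label{eq:read}
\Delta_{\sigma(i)}(t,p)=p_i.
\end{equation}
Define $\mu_{\sigma(i)}(t)=q_i-p_i^V$ for every winner $i$, and $\mu_\star(t)=W(t)-q[N]$. Let $\mu_\sigma(t)=0$ for all other $\sigma$. Then $0\le\mu_\sigma\le n$.

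Fix a positive integer $\kappa$ and functions $f_\sigma\in\mathcal F$ for $\sigma\in\Sigma$. We will build a split extension whose payments $p$, under either rule, satisfy
\begin{equation}\label{eq:key}
\sum_{i\in N}(p_i-q_i)^2\le\frac1\kappa\sum_{\sigma\in\Sigma}\big(2\kappa(f_\sigma(t)-h_\sigma(t))-\mu_\sigma(t)\big)^2\qquad\text{for all }t\in T.
\end{equation}
This implies the theorem by Lemma~\ref{lem:dense}. For (a), take $\kappa=1$ and $f_\sigma=h_\sigma+\mu_\sigma/2$ on $T$, so that the right side vanishes. For (b), take $f_\sigma$ within $1/\kappa$ of $h_\sigma$. Then the right side is at most $|\Sigma|(n+2)^2/\kappa$, which is below $\varepsilon^2$ for large $\kappa$.

\medskip
\textbf{Step 2: The extension.}
Write each $f_\sigma$ as a rational combination of members of $\mathcal G$. Let $\lambda\ge2$ be a multiple of all denominators that occur, and put $m=\kappa\lambda^2$. Then $2\kappa\lambda f_\sigma$ is an integer combination, and for large $\lambda$ the absolute values of its coefficients sum to at most $m$. Repeating terms and padding with the zero function, we get
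\begin{equation}\label{eq:sum}
2\kappa\lambda f_\sigma=\sum_{j\in P_\sigma}g_j-\sum_{j\in Q_\sigma}g_j,\qquad |P_\sigma|=|Q_\sigma|=m,\quad g_j\in\mathcal G,
\end{equation}
where all index sets $P_\sigma$ and $Q_\sigma$ are disjoint. The anchors are the elements of these sets and one more bidder $e$. We call $P_\sigma\cup Q_\sigma$ a \emph{block}, and we divide each $Q_\sigma$ into $m/\lambda$ \emph{groups} of size $\lambda$.

Choose $K>0$ such that $K+c>n$ for every constant $c$ in the representations \eqref{eq:g} of the functions $g_j$. Then choose
\[
M>2\rho+K+\max_j\|g_j\|_\infty+\max_\sigma\|f_\sigma\|_\infty,\qquad\theta=\lambda M+1.
\]
The challengers $(A_z,U_z,b_z)$ are as follows.
\begin{enumerate}
\item[(C1)] $(\{e\},\emptyset,\rho)$.
\item[(C2)] $(\{j,j'\},O,2M)$, for every $\sigma$, every $j\in P_\sigma$ and every $j'\in Q_\sigma$.
\item[(C3)] $(S,U,\lambda M)$, for every independent set $U$ and every group $S\subseteq Q_U$. In addition, $(S\cup\{e\},O,\lambda M)$ for every group $S\subseteq Q_\star$.
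\item[(C4)] $(\{j\},\emptyset,K+c_0)$ and $(\{j\},\{o\},K+c_o)$, for every anchor $j\ne e$ and every $o\in O$. Here $c_0$ and $c_o$ are the constants of $g_j$.
\end{enumerate}
All these bids lie strictly between $n$ and $\theta$.

Fix $t\in T$ and anchor bids of at least $\theta$. Let $r$ be the VCG payment vector of the extension. Only the challengers in (C1) and (C4) are adjacent to exactly one anchor. Since $W(t)\le n$, Lemma~\ref{lem:split}(a) gives
\begin{equation}\label{eq:vcg}
r_e=\rho-W(t),\qquad r_j=K+g_j(t)-W(t)\quad\text{for anchors }j\ne e.
\end{equation}

\textbf{Step 3: A point of the minimum-revenue core.}
Define $p^*$ by $p^*_i=q_i$ for $i\in N$, $p^*_e=h_\star$, and
\[
p_j^*=M+h_\sigma/\lambda\quad(j\in P_\sigma),\qquad p_j^*=M-h_\sigma/\lambda\quad(j\in Q_\sigma).
\]
Challengers pay nothing. We check the conditions of Lemma~\ref{lem:split}(b). The anchors' payments lie in $[0,\theta]$. The constraints from (C1), (C2) and (C3) hold with equality. Those from (C4) hold because $M-\rho$ exceeds every bid in (C4). So $p^*$ is in the core.

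Every core point has $p[N]+p_e\ge\rho$ by (C1). Summing (C2) over a perfect matching shows that it also has $p[P_\sigma\cup Q_\sigma]\ge2mM$ for each $\sigma$. The point $p^*$ attains all these bounds, so it lies in the minimum-revenue core.

\medskip
\textbf{Step 4: Comparison with the actual payments.}
Let $p$ be the payment vector under either rule. Both rules minimize the distance to $r$ over a set that contains $p^*$. With $d=p-p^*$ and $y=p^*-r$, we get
\begin{equation}\label{eq:dist}
0\ge\|p-r\|^2-\|p^*-r\|^2=\sum_k\big(d_k^2+2y_kd_k\big),
\end{equation}
where $k$ ranges over all bidders. Losers have $d_k=0$. Put $s_\sigma=d[Q_\sigma]/(\kappa\lambda)$, which is the average of $d[S]$ over the groups $S\subseteq Q_\sigma$.

First consider one block, and drop the index $\sigma$. By \eqref{eq:sum} and \eqref{eq:vcg},
\[
y[Q]-y[P]=-\frac{2mh}{\lambda}+r[P]-r[Q]=2\kappa\lambda(f-h)=m\gamma,\qquad\text{where }\gamma=\frac{2(f-h)}{\lambda}.
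\]
So the numbers $y_j$ for $j\in P$ and the numbers $y_{j'}-\gamma$ for $j'\in Q$ have the same sum $Y$. By the choice of $M$, all of them are positive. The constraints (C2) are tight at $p^*$, so $d_j+d_{j'}\ge0$ for $j\in P$ and $j'\in Q$. Hence
\[
\sum_{j\in P}y_jd_j+\sum_{j'\in Q}(y_{j'}-\gamma)d_{j'}=\frac1Y\sum_{j\in P}\sum_{j'\in Q}y_j(y_{j'}-\gamma)(d_j+d_{j'})\ge0.
\]
It follows that the sum of $y_jd_j$ over the block is at least $\gamma\,d[Q]=2\kappa(f-h)s$. By the Cauchy--Schwarz inequality, the sum of $d_j^2$ over the block is at least $d[Q]^2/m=\kappa s^2$. The block therefore contributes at least
\begin{equation}\label{eq:block}
\kappa s_\sigma^2+4\kappa(f_\sigma-h_\sigma)s_\sigma
\end{equation}
to \eqref{eq:dist}.

Next consider an original winner $i$. By \eqref{eq:read}, the constraints (C3) for $\sigma(i)$ say $p[S]+p_i\ge\lambda M$, and they are tight at $p^*$. Averaging over the groups gives $d_i\ge-s_{\sigma(i)}$. Since $y_i=\mu_{\sigma(i)}\ge0$, we obtain $y_id_i\ge-\mu_{\sigma(i)}s_{\sigma(i)}$. In the same way, (C3) for $\star$ gives $d_e\ge-s_\star$, and $y_e=\mu_\star$ gives $y_ed_e\ge-\mu_\star s_\star$.

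Inserting these bounds and \eqref{eq:block} into \eqref{eq:dist} yields
\[
0\ge\sum_{i\in N}d_i^2+\sum_{\sigma\in\Sigma}\Big(\kappa s_\sigma^2+2\big(2\kappa(f_\sigma-h_\sigma)-\mu_\sigma\big)s_\sigma\Big).
\]
Since $\kappa s^2+2\beta s\ge-\beta^2/\kappa$ for all real $s$ and $\beta$, this proves \eqref{eq:key}.
\end{proof}

The assumptions on $q$ in part (b) cannot be weakened.

\begin{corollary}\label{cor:char}
A payment rule on $[0,1]^O$ is a uniform limit of rules induced by split extensions if and only if it is continuous and core-selecting.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(b). Induced rules are core-selecting by Lemma~\ref{lem:split} and continuous by Lemma~\ref{lem:cont}. Both properties pass to uniform limits.
\end{proof}

The theorem is already informative for a single original bidder.

\begin{corollary}\label{cor:curve}
Let $0<t_1<\dots<t_k\le1$, and let $\pi_l\in[0,t_l]$ for $l=1,\dots,k$. There is an SMCA, with fixed bids for all bidders but one, in which this bidder wins and pays $\pi_l$ when she bids $t_l$. The allocation is the same for all $k$ bids. This holds for both the VN rule and the core projection rule.
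\end{corollary}

\begin{proof}
If a single-minded bidder is alone in an auction and bids $t$, the core is $[0,t]$. Apply Theorem~\ref{thm:main}(a).
\end{proof}

Taking $t_1$ and $t_2$ close together shows that no constant can replace the bound one in the conjecture of Abhishek and Hajek. Likewise, an arbitrarily small increase of a bid can lower the payment from the full bid to zero.

\section{Strategic Auxiliary Bidders}

So far we have prescribed the auxiliary bids. We now show that suitable value distributions make the auxiliary bidders choose such bids themselves.

In a \emph{Bayesian game} $\Gamma$ for the original auction, each bidder independently draws private values in $[0,1]^{O_i}$ and chooses a bid from a Borel subset of $[0,1]^{O_i}$. Her utility is the value of the offer she wins, if any, minus her payment. Strategies may be randomized. A strategy profile is an \emph{$\varepsilon$-BNE} if almost surely each bidder's bid is within $\varepsilon$ of optimal, in expected utility given her values. For $\varepsilon=0$, it is a Bayes--Nash equilibrium (BNE). We call $\Gamma$ \emph{finite} if it has finitely many values and bids. A single-minded bidder \emph{over-bids} if her bid exceeds her value with positive probability.

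We need one fact about bidders whose competitors exclude each other.

\begin{lemma}\label{lem:clique}
Let $j$ be a single-minded bidder whose neighbors form a nonempty clique, and let $\beta$ be the highest bid among them. For all bids $b_j>\beta$, bidder $j$ wins and has the same VN payment. This payment is at most $\beta$.
\end{lemma}

\begin{proof}
An allocation without $j$ contains at most one neighbor of $j$, and it improves if we insert $j$ and delete that neighbor. So $j$ wins, also if another bidder is removed. Hence neither the efficient allocations nor the VCG payments depend on $b_j$. By Lemma~\ref{lem:core}, the core depends on $b_j$ only through the constraint $p_j\le b_j$.

Suppose a core point has $p_j>\beta$, and lower $p_j$ to $\beta$. For independent sets containing $j$, both sides of the inequality in Lemma~\ref{lem:core} drop by the same amount. For the other independent sets, inserting $j$ as above does not decrease the truncated weight. So the new point is in the core and has lower revenue. Thus the minimum-revenue core satisfies $p_j\le\beta$ and does not depend on $b_j$.
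\end{proof}

\begin{theorem}\label{thm:bne}
Let $T$ and $q$ be as in part (a) or (b) of Theorem~\ref{thm:main}, and let $0<\varepsilon\le1$. There is an extension, with independent private values for its auxiliary bidders, that has the following properties. Let $\Gamma$ be any Bayesian game with payment rule $q$ and bid profiles in $T$. Let $\Gamma'$ be the game in which the auxiliary bidders join, may place any nonnegative bid, and all bidders pay according to VN.
\begin{enumerate}
\item[(a)] In every BNE of $\Gamma'$ in which no auxiliary bidder over-bids, the strategies of the original bidders form an $\varepsilon$-BNE of $\Gamma$.
\item[(b)] If $\Gamma$ is finite, then $\Gamma'$ has a BNE in which no auxiliary bidder over-bids. Moreover, if $\Gamma$ is finite, every pure BNE of $\Gamma$ in which each deviation loses more than $\varepsilon$, given the deviator's values, extends to such a BNE.
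\end{enumerate}
\end{theorem}

\begin{proof}
Start with a split extension from Theorem~\ref{thm:main} that has error at most $\varepsilon/6$. We modify its graph in three ways.
\begin{itemize}
\item Each challenger $z$ is replaced by two adjacent copies, her \emph{twins}. So all twins together form a clique.
\item For each $z$ we add a \emph{key} $\hat z$, adjacent to all twins except those of $z$.
\item We add a \emph{global bidder} $G$, adjacent to everyone.
\end{itemize}
Call the anchors and the keys \emph{strong} bidders, and let $\ell$ be their number. The neighbors of a strong bidder are twins and $G$, so Lemma~\ref{lem:clique} applies to her. Put
\[
\delta=\frac{\varepsilon}{6(2\ell+1)},\qquad B=2\theta+n,\qquad V=\frac{B+1}{\delta^{\ell+1}}.
\]
The twins of $z$ have value $b_z$. An anchor has value $V$ with probability $1-\delta$, and a key has value $V$ with probability $\delta$. With probability $\delta$, the value of $G$ is drawn uniformly from $[B,B+1]$. In all remaining cases the value is zero.

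We use two facts about VN payments. First, if $G$ wins, he wins alone and pays the best welfare of the others. So truthful bidding is optimal for him, and in any BNE he almost surely wins when his value exceeds that welfare. Second, a twin wins only if she bids at least as much as her partner. She then pays at least her partner's bid, because her VCG payment is at least that large.

For (a), fix a BNE in which no auxiliary bidder over-bids. In particular, auxiliary bidders with value zero bid zero.

\medskip
\textbf{Step 1: Strong bidders bid high.}
Let $j$ be a strong bidder with value $V$. By Lemma~\ref{lem:clique}, bidding $V$ earns her at least $V-(B+1)$. So in equilibrium she loses with probability at most $(B+1)/V=\delta^{\ell+1}$.

Let $E_j$ be the event that all other strong bidders have value zero and $G$ has positive value. It has probability at least $\delta^\ell$ and is independent of $j$'s bid. If $E_j$ occurs and $j$ bids less than $\theta$, then the best welfare without $G$ is less than $\theta+\theta+n=B$. In that case $j$ almost surely loses. Therefore, given value $V$, she bids less than $\theta$ with probability at most $\delta$.

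\medskip
\textbf{Step 2: One twin of each pair bids her value.}
This is a Bertrand competition argument. Suppose that each twin of $z$ bids below $b_z$ with positive probability. Since $b_z>n$, there is a number $\beta\in(n,b_z)$ such that each of them bids below $\beta$ with positive probability.

Let one twin bid $\beta$. With positive probability, her partner bids less, the key $\hat z$ bids at least $\theta$, and $G$ and all other strong bidders bid zero. Then $\hat z$ wins and excludes all other pairs of twins. Our twin wins as well, since the original bidders contribute at most $n<\beta$ to any allocation. She never pays more than $\beta$. Hence both twins have positive equilibrium utility.

Let $\beta_0<b_z$ be the smallest point in the union of the supports of their bids, say in the support of twin 1. Twin 1 has optimal bids arbitrarily close to $\beta_0$. Each of them earns the same positive utility, and it can only win if twin 2 bids no more. So twin 2 bids exactly $\beta_0$ with some probability $\alpha>0$. This bid is optimal for twin 2 and earns positive utility, so twin 1 also bids $\beta_0$ with positive probability.

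Let $\pi_k$ be the probability that twin $k$ wins when both bid $\beta_0$. Then $\pi_2>0$, and the equilibrium utility of twin 1 is $\alpha\pi_1(b_z-\beta_0)$. If she bids $\beta_0+\eta<b_z$ instead, she wins whenever one of the two would have won at the tie. This earns at least $\alpha(\pi_1+\pi_2)(b_z-\beta_0-\eta)$, which is more for small $\eta>0$. This contradiction shows that one twin bids $b_z$ almost surely.

\medskip
\textbf{Step 3: The original bidders face $q$.}
By Steps 1 and 2, the following event has probability at least $1-(2\ell+1)\delta=1-\varepsilon/6$: all anchors bid at least $\theta$, the keys and $G$ bid zero, and the higher bid in each pair of twins is $b_z$.

On this event, delete the keys, $G$, and a twin with the lower bid from each pair. Zero bids add nothing to an allocation, and a deleted twin can always be replaced by her partner. So the deletion changes neither the VCG payments nor the core of the remaining bidders. What remains is the split extension. For every $t\in T$, the original bidders thus receive $X(t)$ and pay within $\varepsilon/6$ of $q(t)$.

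The event is independent of the original bidders' values and bids, and their utilities always lie in $[-1,1]$. So for any values and any bid of an original bidder, her expected utilities in $\Gamma$ and $\Gamma'$ differ by at most $\varepsilon/6+2\varepsilon/6=\varepsilon/2$. This proves (a).

\medskip
\textbf{Step 4: Existence.}
Let $\Gamma$ be finite. Let the twins, $G$, and all auxiliary bidders with value zero bid truthfully. These are best responses by the two facts above and because payments are nonnegative. Consider the game played by the remaining agents. There is one agent for each original bidder and each of her possible value vectors. There is also one for each strong bidder with value $V$, whom we restrict to bids in $[\theta,V]$.

Since $\theta$ exceeds all twins' bids, the best allocations without $G$ do not depend on the strong bidders' bids in this range. So these bids can change the allocation only where $G$ ties with the others. At any given bids, such a tie has probability zero. By Lemma~\ref{lem:cont} and dominated convergence, the expected utilities are continuous. A game with finitely many players, compact metric action sets and continuous utilities has a mixed equilibrium~\cite{Glicksberg}.

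It remains to check the bids that we excluded for a strong bidder $j$. By Lemma~\ref{lem:clique}, a bid above $V$ earns the same as the bid $V$. A bid below $\theta$ loses on $E_j$, so it earns at most $V(1-\delta^\ell)<V-(B+1)$. This is worse than bidding $V$. Hence we have a BNE of $\Gamma'$ in which no auxiliary bidder over-bids.

For the last claim, fix the original bidders' strategies and apply the same argument to the strong bidders alone. The estimate of Step 3 holds for the resulting auxiliary strategies. So every deviation of an original bidder remains unprofitable.
\end{proof}

\section{Over-bidding in Equilibrium}

Under a non-decreasing core-selecting rule, a single-minded bidder never gains by over-bidding~\cite{FLMWW}. Under VN, over-bidding can be unavoidable. To show this, we simulate a rule that charges one bidder her own bid unless she bids very high.

\begin{theorem}\label{thm:over}
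For every $R\ge1$, there is an SMCA with independent private values and two distinguished bidders in which VN has the following properties.
\begin{enumerate}
\item[(a)] If all nonnegative bids are allowed, then some bidder over-bids in every BNE. More precisely, if none of the other bidders over-bids, then with positive probability one of the two distinguished bidders bids more than $R$ times her value, which is positive.
\item[(b)] The same holds if the two bidders are restricted to a finite subset of $[0,1]$ that contains $0$, $1/(4R^2)$ and $1$. In this case, there is a BNE in which none of the other bidders over-bids.
\end{enumerate}
\end{theorem}

\begin{proof}
The original auction sells one good to bidders 1 and 2. Write $a^+=\max\{a,0\}$, and define $q$ on $[0,1]^2$ by the surpluses
\[
u_1=(2t_1-1)^+(t_1-t_2)^+,\qquad u_2=(t_2-t_1)^+.
\]
This rule is continuous and core-selecting. When bidder 2 wins, she pays $t_1$. When bidder 1 wins, she pays her own bid if $t_1\le1/2$, and she pays $t_2$ if $t_1=1$.

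Put $v=1/(2R)$, $c=v/(2R)$ and $\varepsilon=c/7$. Bidder 1 has value $v$. Bidder 2 has value $\varepsilon/R$ or $c$, each with probability $1/2$. Take the extension from Theorem~\ref{thm:bne} for this $q$ and $\varepsilon$.

Suppose there is a BNE in which no auxiliary bidder over-bids and both original bidders bid at most $R$ times their values. Then $t_1\le1/2$ and $t_2\le v/2$ almost surely, and $t_2\le\varepsilon$ with probability at least $1/2$. The profile remains a BNE if the two bidders are limited to bids in $[0,1]$. By Theorem~\ref{thm:bne}(a), their strategies form an $\varepsilon$-BNE under $q$. The rest of the proof takes place in that game.

By bidding $1$, bidder 1 would always win and pay $t_2$. Compared with a bid $t_1\le1/2$, she would gain
\[
\mathbb E\big[(t_1-t_2)\mathbf 1_{\{t_1\text{ wins}\}}\big]+\mathbb E\big[(v-t_2)\mathbf 1_{\{t_1\text{ loses}\}}\big].
\]
Both terms are nonnegative, so each is at most $\varepsilon$ for almost every bid she places. The first term is at least $(t_1-\varepsilon)/2$, which gives $t_1\le3\varepsilon$. The second term shows that she loses with probability at most $2\varepsilon/v$.

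Hence bidder 2 with value $c$ wins with probability at most $4\varepsilon/v$ and earns at most $4\varepsilon c/v\le2\varepsilon$. By bidding $c=7\varepsilon$, she would always win and earn at least $4\varepsilon$. This contradicts the $\varepsilon$-BNE property and proves (a).

The argument used only deviations to $1$ and $c=1/(4R^2)$, so it also applies in (b). The existence claim is Theorem~\ref{thm:bne}(b).
\end{proof}

Part (a) is not vacuous. There is always a BNE in which $G$ places a bid above all possible values and everyone else bids zero. Part (b) gives equilibria in which the over-bidding comes only from the two distinguished bidders.

\section{Conclusion}

We have shown that, with auxiliary bidders, VN reproduces every core-selecting rule on a finite set of bid profiles and approximates every continuous one on bounded bids. This carries over to Bayesian games as long as the auxiliary bidders do not over-bid. A guarantee on how a group's VN payments respond to its bids must therefore restrict the surrounding auction, as the conditions of Fritsch et al.\ do, unless it already follows from the core constraints and continuity.

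Our extensions are large, and the auxiliary bids are much higher than the original ones. The results thus do not say how often such behavior occurs in practice. It remains open how many auxiliary bidders a given rule requires, and whether the existence statement in Theorem~\ref{thm:over}(b) extends to unrestricted bids.

\begin{thebibliography}{99}

\bibitem{AH} V.~Abhishek and B.~Hajek. On the incentive to deviate in core selecting combinatorial auctions. arXiv:1209.2131, 2012.

\bibitem{AB17} L.~M. Ausubel and O.~Baranov. A practical guide to the combinatorial clock auction. \emph{The Economic Journal} 127(605):F334--F350, 2017.

\bibitem{BO} M.~Beck and M.~Ott. Incentives for overbidding in minimum-revenue core-selecting auctions. Working paper, 2013.

\bibitem{BS} V.~Bosshard and S.~Seuken. The cost of simple bidding in combinatorial auctions. arXiv:2011.12237, 2020.

\bibitem{BWS} V.~Bosshard, Y.~Wang and S.~Seuken. Non-decreasing payment rules for combinatorial auctions. In \emph{IJCAI}, pages 105--113, 2018.

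\bibitem{Cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals and Systems} 2:303--314, 1989.

\bibitem{DC} R.~W. Day and P.~Cramton. Quadratic core-selecting payment rules for combinatorial auctions. \emph{Operations Research} 60(3):588--603, 2012.

\bibitem{DM} R.~Day and P.~Milgrom. Core-selecting package auctions. \emph{International Journal of Game Theory} 36:393--407, 2008.

\bibitem{DR} R.~W. Day and S.~Raghavan. Fair payments for efficient allocations in public sector combinatorial auctions. \emph{Management Science} 53(9):1389--1406, 2007.

\bibitem{Debreu} G.~Debreu. Excess demand functions. \emph{Journal of Mathematical Economics} 1:15--21, 1974.

\bibitem{FLMWW} R.~Fritsch, Y.~Lee, A.~Meier, Y.~Wang and R.~Wattenhofer. Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions. arXiv:2204.11708, 2022.

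\bibitem{Glicksberg} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3:170--174, 1952.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49:263--265, 1952.

\bibitem{MT} E.~Markakis and A.~Tsikiridis. On core-selecting and core-competitive mechanisms for binary single-parameter auctions. In \emph{WINE}, pages 271--285, 2019.

\end{thebibliography}

\appendix

\section{Example from Section 1}\label{app}

The auction in Table~\ref{tbl} is a split extension of the auction that contains only bidder 1. The twelve bidders who bid 100 are the anchors. The losers all want good $D$, so they form a clique of challengers. Let $t\in\{10,17\}$ be the bid of bidder 1. By Lemma~\ref{lem:split}, the winners of the goods $B_k$ have VCG payment $17-t$, and all other VCG payments are zero. Apart from $0\le p\le b$, the core has one constraint per loser: the winners of her goods must together pay at least her bid.

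The listed VN payments satisfy these constraints. The two constraints with bid 82 are tight, since $2+4\cdot20=10+4\cdot18=82$. The eight constraints with bid 44 are tight, since $20+24=18+26=44$. The constraints with bid 17 are slack.

Every winner occurs in exactly two of the ten tight constraints. Adding them with weight $1/2$ shows that every core point has revenue at least $258$, with equality at the listed payments. So these lie in the minimum-revenue core.

Finally, the difference between the listed payments and the VCG payments is a nonnegative combination of the normal vectors of the tight constraints. For $t=10$, give weight $1$ to each constraint with bid 82 and weight $12$ to each constraint with bid 44. This yields the differences $2$, $13$ and $24$ for the three kinds of winners. For $t=17$, the weights $5$ and $13$ yield $10$, $18$ and $26$. Hence the listed payments are the projection of the VCG payments onto the core. As they lie in the minimum-revenue core, they are also the VN payments.

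\end{document}
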